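# Local Learning and the Curse of Dimensionality: Network Size Versus the Number of Active Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A local network uses only a few of its weights at any one input. It is widely believed that the price of this property is a very large number of units. We quantify that price without prescribing the shape of the units.

Consider sums of functions of neighbouring pairs of $d$ variables, each term having mixed smoothness $s$. Without locality, $\varepsilon^{-1/s+o(1)}$ weights give $L^2$ accuracy $\varepsilon$. Now let a prediction read only $K$ memory cells of $\varepsilon^{-o(1)}$ bits each. For fixed $d,s,K$ and $\varepsilon\to0$, we prove that the least number of cells is

$$\varepsilon^{-\frac1s\left(1+\frac{d-1}{K}\right)+o(1)}.$$

The lower bound allows nonlinear read-out, adaptive addressing and growth of the network. The same expression gives the number of noise-free samples needed when each sample may change $K$ cells. It is attained by a multi-scaling network trained with the LMS rule.

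For an arbitrary pattern of interactions between the variables, we find the exact exponent for stable linear networks when $s\le1$. It is the value of a geometric covering problem. Finally, on the full mixed smoothness class, we show that an LMS-trained network can learn from $\varepsilon^{-1/s}$ samples, up to logarithms, only if it has order $(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})^{d-1}$ units active at some input. That many suffice.

# Chapter 1. Introduction

Networks that learn a mapping on-line are usually divided into ‘global’ and ‘local’ ones. In a global network every weight takes part in every prediction and every adjustment. In a local network an input activates a few weights and leaves the others alone. The CMAC of Albus [1] is local, as are, after truncation of their units, the networks of Moody and Darken [15] and Platt [19]. Locality makes each step cheap and limits interference with what has already been learnt. This is why it is favoured in adaptive control.

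The thesis [21] develops wavelet frames as a framework for local learning in many dimensions. It describes the dilemma in its Section 3.2: global networks are compact, while local ones suffer from the ‘curse of dimensionality’. It asks for methods suited to problems in which locality is essential and memory is scarce. It proposes separate dilations in each variable and on-line growth of the network. It concludes that the savings are still insufficient in high dimensions.

This leaves a basic question. Is the difficulty a defect of Gaussians, grids and wavelets, which a better architecture would remove? Or does it follow from locality itself?

Weaver, Baird and Polycarpou [22] gave a quantitative measure of locality. Van Deventer and Bosman [6] studied the exponential cost of forbidding all interference between distant inputs. Volume counting settles the question if every unit must have small diameter. But units can be long, thin or disconnected, and these are the ones that might escape the curse. We therefore restrict only the number $K$ of weights, or small groups of weights, used at one input.

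In chapter 2 we state a lower bound that holds for every such architecture, provided the interactions between the variables form a connected graph. For interactions along a chain, we construct a network with the same exponent, for every $d$, $s$ and $K$. For richer interactions we obtain a stronger bound for stable linear networks, which is exact when $s\le1$. The stability required is weaker than a lower frame bound.

Chapter 3 turns these results into bounds on the size of the training set. For the LMS rule used in [21], no stability hypothesis is needed.

Chapter 4 relates our arguments to earlier work. The main debt is to the study of range queries, in particular to Pătraşcu [16, 17], Pătraşcu and Thorup [18], and Chazelle [5]. Chapter 5 gives conclusions and states what remains open. The lower bounds are proved in the Appendix.

# Chapter 2. Local Networks and Function Approximation

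## 2.1 The function classes

Fix $d\ge2$ and $s>0$, and put $r=\lceil s\rceil$. Functions are real and defined on $[0,1]^d$, and $\|\cdot\|$ is the $L^2$ norm. Logarithms are to base 2, and $\lambda=\log(1/\varepsilon)$. Throughout, $\varepsilon$ is sufficiently small. Constants $c,C>0$ depend only on $d$ and $s$ unless stated otherwise. For a nonnegative vector $a$, we write $|a|_1=\sum_i a_i$. Inequalities between vectors are taken coordinatewise.

Let $\Delta^r_{h,i}$ be the $r$-th difference with step $h$ in the variable $x_i$. For a nonempty set $S$ of variables, let $H_S^s$ consist of the continuous functions $g$ of those variables such that $\|g\|_\infty\le1$ and

$$\Big|\Big(\prod_{i\in S'}\Delta^r_{h_i,i}\Big)g(x)\Big|\le\prod_{i\in S'}|h_i|^s\qquad(\emptyset\ne S'\subset S)$$

wherever the left side is defined. For a nonempty family $\mathcal A$ of such sets, define

$$F=F^s(\mathcal A)=\Big\{\sum_{S\in\mathcal A}g_S:\ g_S\in H^s_S\Big\}.$$

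We call $\mathcal A$ *connected* if joining every two variables that share a set $S$ gives a connected graph on all $d$ variables. Three examples will recur:

- the *chain class*, of functions $\sum_{i<d}g_i(x_i,x_{i+1})$;
- the *class of order $k$*, where $\mathcal A$ consists of all $k$-element sets;
- the *full class*, where $\mathcal A=\{\{1,\dots,d\}\}$.

Multi-scaling wavelets approximate each of these classes with $\varepsilon^{-1/s}\lambda^C$ terms [4, 8]. Without locality, then, the dimension does not enter the exponent.

## 2.2 Local machines

**Definition.** A *linear network* is a fixed, finite or countable family of units $\phi_i\in L^2$, with output $f_w=\sum_iw_i\phi_i$. Unit $i$ is *active* at $x$ if $\phi_i(x)\ne0$. The network has *overlap $K$* if at most $K$ units are active at each $x$. The weights are arbitrary real numbers.

**Definition.** A *$K$-local machine* has memory cells with $b$-bit addresses and $b$-bit contents, one content being ‘blank’. Given $x$, it reads $K$ cells in succession and outputs a real number. Each address, and the output, may be any measurable function of $x$ and of the contents read so far. A memory state $w$ thus defines a function $f_w$. The *size* of $w$ is the number of non-blank cells.

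The second definition covers hashed tables, trees, local polynomial models and networks that allocate units as they learn. Computation is free. Every access to learned information counts towards $K$, including accesses made to locate the active units.

A machine *approximates $F$ within $\varepsilon$ with size $N$* if each $f\in F$ has a state $w$ of size at most $N$ with $\|f-f_w\|\le\varepsilon$. Nothing is assumed about how $w$ is found.

**Theorem 1.** *Let $\mathcal A$ be connected. Suppose $F$ is approximated within $\varepsilon$ either by a $K$-local machine with size $N$, or by a linear network with $N$ units and overlap $K$.*

*(a) If $K$ is fixed and, for a machine, $b=\varepsilon^{-o(1)}$, then*

$$N\ge\varepsilon^{-\frac1s\left(1+\frac{d-1}{K}\right)+o(1)}.$$

*(b) Let $K$ depend on $\varepsilon$. If $N\le\varepsilon^{-1/s}\lambda^{\beta}$ and, for a machine, $b\le\lambda^\beta$, then $K\ge c\lambda/\log\lambda$, where $c$ also depends on $\beta$.*

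The proof is in Appendix A.2.

## 2.3 Stable linear networks

Theorem 1 uses only a spanning tree of the interactions. To take account of all of them, consider the set of normalized dilation vectors

$$\mathcal T=\{t\in[0,\infty)^d:\ |t|_1=1,\ \operatorname{supp}t\subset S\text{ for some }S\in\mathcal A\}.$$

Define the *covering exponent*

$$\kappa(K)=\min\Big\{\max_{k\le K}|a^k|_1:\ a^1,\dots,a^K\in[0,1]^d,\ \text{every }t\in\mathcal T\text{ is}\le\text{some }a^k\Big\}.\tag{2.1}$$

The minimum exists by compactness, and $1\le\kappa(K)\le d$.

**Theorem 2.** *Let $\mathcal A$ and $K$ be arbitrary, and let $B\ge1$. Consider a linear network with overlap $K$ and $\|\phi_i\|=1$. Suppose every $f\in F$ has a weight vector $w$ with at most $N$ nonzero entries such that*

$$\|f-f_w\|\le\varepsilon,\qquad\sum_iw_i^2\le B\|f\|_\infty^2.\tag{2.2}$$

*Then $N\ge\varepsilon^{-\kappa(K)/s}(KB\lambda)^{-C}$.*

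The proof is in Appendix A.4. We call the network *stable* if $B=\varepsilon^{-o(1)}$.

If $N$ normalized units approximate $F$ and form a frame for their span with lower bound $A$, then (2.2) holds with $B=\max(1,1/A)$. The theorem also allows the $N$ units to be selected, depending on $f$, from an infinite dictionary of overlap $K$.

## 2.4 Construction of local networks

### 2.4.1 Multi-scaling frames with $K$ grids

**Theorem 3.** *For every $\mathcal A$ and $K$ there is a linear network with the following properties.*

1. *It has at most $\varepsilon^{-\kappa(K)/s}(K\lambda)^C$ units.*
2. *The units belong to $K$ partitions of the cube into boxes, with $r^d$ units supported on each box.*
3. *The units have norm 1 and form a frame for their span $V$, with bounds $1$ and $K$.*
4. *Every $f\in F$ is within $\varepsilon/(4\sqrt K)$ of $V$.*

*Proof.* In one variable, let $P_l$ be the orthogonal projection onto piecewise polynomials of degree less than $r$ on dyadic intervals of length $2^{-l}$. Put $Q_0=P_0$ and $Q_l=P_l-P_{l-1}$. These operators are uniformly bounded on $L^\infty$.

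Whitney's theorem [7] bounds the uniform error of polynomial approximation on an interval by a constant times the largest $r$-th difference there. Hence

$$\|Q_lg\|_\infty\le C\sup_{|h|\le2^{1-l}}\|\Delta_h^rg\|_\infty\qquad(l\ge1).$$

For $j\in\mathbb N^d$, where $\mathbb N$ includes 0, let $P_j$ and $Q_j$ be the tensor products. Applying the estimate in each variable with $j_i>0$ gives $\|Q_jf\|_\infty\le C2^{-s|j|_1}$ for $f\in F$. Moreover, $Q_jf=0$ unless $\operatorname{supp}j$ lies in some $S\in\mathcal A$. Thus

$$\Big\|f-\sum_{|j|_1\le L}Q_jf\Big\|\le CL^d2^{-sL}.$$

Take the least $L\ge1$ that makes the right side at most $\varepsilon/(4\sqrt K)$.

Let $a^1,\dots,a^K$ attain (2.1), and put $l^k=\lfloor La^k\rfloor$. Each nonzero term of the sum has $j\le Lt$ for some $t\in\mathcal T$. So $j\le l^k$ for some $k$, and the term lies in the range of $P_{l^k}$.

Take as units the normalized tensor Legendre polynomials on the boxes of these $K$ grids. There are at most $r^dK2^{\kappa(K)L}$ of them. Their frame operator is $\sum_kP_{l^k}$. This is a sum of commuting orthogonal projections, so its spectrum on $V$ lies in $[1,K]$. ∎

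For $s\le1$ this network has overlap $K$ and satisfies (2.2) with $B=1$. Theorems 2 and 3 therefore give the following.

**Corollary 1.** *For any $\mathcal A$, any $s\le1$ and fixed $K$, the least size of a stable linear network with overlap $K$ that approximates $F$ within $\varepsilon$ is $\varepsilon^{-\kappa(K)/s+o(1)}$.*

### 2.4.2 The value of the covering exponent

**Proposition 1.**

*(a) For the chain class, $\kappa(K)=1+(d-1)/K$.*

*(b) For the class of order $k$,*

$$\frac{d}{kK^{1/k}}\le\kappa(K)\le k\Big\lceil\frac d{\lfloor K^{1/k}\rfloor}\Big\rceil.$$

*(c) For the full class,*

$$K^{-1/(d-1)}\le\kappa(K)-1\le\frac{d-1}{\lfloor K^{1/(d-1)}\rfloor},\qquad\kappa(K)\ge\frac d{3(1+\ln K)}.$$

*Proof.* (a) Here $\mathcal T$ is the polygonal path through the coordinate vectors $\mathbf e_1,\dots,\mathbf e_d$. Traverse each edge in unit time, and cut the path into $K$ arcs of duration $(d-1)/K$. At each moment exactly one coordinate increases, at unit speed. The coordinatewise maximum over an arc therefore has sum at most $1+(d-1)/K$. The reverse inequality follows by comparing Theorems 1(a) and 3 at $s=1$.

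(b) Consider the $\binom dk$ points with $k$ coordinates equal to $1/k$. A vector of sum at most $\kappa$ has at most $\kappa k$ coordinates that large. It dominates a fraction at most $(\kappa k/d)^k$ of these points, which gives the lower bound.

For the upper bound, divide the variables evenly into $\lfloor K^{1/k}\rfloor$ groups. Use the indicator vectors of unions of at most $k$ groups.

(c) The set $\{t\in\mathcal T:t\le a\}$ lies in $a-\{z\ge0:|z|_1=|a|_1-1\}$. Comparing volumes gives $K(\kappa-1)^{d-1}\ge1$.

For the upper bound, put $q=\lfloor K^{1/(d-1)}\rfloor$. Use the vectors $(v+\mathbf 1)/q$ with $v\in\mathbb N^d$ and $|v|_1=q-1$. There are at most $q^{d-1}$ of them. They dominate $\mathcal T$ because $\sum_i(\lceil qt_i\rceil-1)_+\le q-1$.

The last inequality follows from (b) with $k=\max(1,\lceil\ln K\rceil)$. It is trivial if this $k$ exceeds $d$. ∎

Thus on the full class a stable network cannot avoid the dimension. Keeping its size exponent bounded as $d$ grows requires exponentially many active units.

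# Chapter 3. Local Networks and Learning

## 3.1 Training with the LMS rule

Write $\Phi(x)=(\phi_i(x))_i$, and let $|\cdot|$ be the Euclidean norm. Given noise-free data $y_t=f(x_t)$, the LMS rule is

$$w_0=0,\qquad w_t=w_{t-1}+\mu_t\big(y_t-f_{w_{t-1}}(x_t)\big)\Phi(x_t).\tag{3.1}$$

It changes only active weights.

Suppose $0\le\mu_t\le1$ and $\mu_t|\Phi(x_t)|^2\le1$. Expanding the square gives the familiar energy inequality (cf. [10])

$$|w_t|^2\le|w_{t-1}|^2+\mu_t\big(y_t^2-f_{w_{t-1}}(x_t)^2\big).$$

Consequently

$$|w_n|^2\le n\|f\|_\infty^2.\tag{3.2}$$

**Proposition 2.** *With independent uniform inputs and a suitable constant step, LMS trains the network of Theorem 3 to $\mathbb E\|f-f_{w_n}\|^2\le\varepsilon^2$ for every $f\in F$, using $n\le\varepsilon^{-\kappa(K)/s}(K\lambda)^C$ samples. It can be run on a $K$-local machine with $b=O(\log(K/\varepsilon))$, reading and writing $K$ cells per sample.*

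*Proof.* The calculation is the usual one for randomized projection methods [20]. We have $|\Phi|^2\le\Lambda:=CK2^{\kappa(K)L}$. Take $\mu=1/\Lambda$.

Let $w^*$ be the weight vector of least norm representing the projection of $f$ on $V$. Put $\rho=f-f_{w^*}$ and $z_t=w_t-w^*$. The nonzero eigenvalues of $\Gamma=\mathbb E\,\Phi\Phi^{\mathsf T}$ lie in $[1,K]$, and $z_t$ lies in the range of $\Gamma$ almost surely.

Since $\rho$ is orthogonal to every unit, conditioning on $z_{t-1}=z$ gives

$$\mathbb E|z_t|^2\le|z|^2-2\mu z^{\mathsf T}\Gamma z+\mu\big(z^{\mathsf T}\Gamma z+\|\rho\|^2\big)\le(1-\mu)|z|^2+\mu\|\rho\|^2.$$

Therefore

$$\mathbb E\|f-f_{w_n}\|^2\le(K+1)\|\rho\|^2+Ke^{-n/\Lambda}\|f\|^2\le\varepsilon^2/4$$

for $n=\lceil C\Lambda\log(K/\varepsilon)\rceil$.

Store the $r^d$ weights of each box in one cell. The map (3.1) is nonexpansive in $w$, so rounding errors at worst add up. By (3.2), $O(\log(K/\varepsilon))$ bits per weight suffice to change the final function by at most $\varepsilon/2$. ∎

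## 3.2 Locality and the size of the training set

Call a learner *$K$-local* if it predicts through a $K$-local machine, starts from blank memory, and changes at most $K$ cells per sample. Its rule for changing them is arbitrary. After $n$ samples its state has size at most $Kn$. Theorem 1(a) and Propositions 1(a) and 2 now give our main conclusion.

**Corollary 2.** *Consider the chain class, with $d\ge2$, $s>0$ and $K\ge1$ fixed. Allow cells of $\varepsilon^{-o(1)}$ bits. Each of the following equals $\varepsilon^{-\frac1s(1+\frac{d-1}K)+o(1)}$:*

1. *the least size with which a $K$-local machine approximates the class within $\varepsilon$;*
2. *the least number of independent uniform noise-free samples from which a $K$-local learner reaches root mean square error $\varepsilon$ on the class;*
3. *when $s\le1$, the least number of units in a linear network of overlap $K$, stable or not, that approximates the class within $\varepsilon$.*

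For $K=1$ the exponent is $d/s$, as if the target had no structure at all. The excess over the global exponent $1/s$ falls exactly in proportion to $1/K$.

## 3.3 Arbitrary networks trained by LMS

An ill-conditioned network might evade Theorem 2 through cancellation between large weights. By (3.2), however, LMS needs many samples to produce large weights. This gives a bound with no hypothesis on conditioning or on the number of units.

**Theorem 4.** *Let $\mathcal A$ and $K$ be arbitrary. Consider a linear network with overlap $K$, scaled so that $|\Phi(x)|\le1$. Suppose that for each $f\in F$ there are $n$ inputs and steps $\mu_t\in[0,1]$ for which (3.1) gives $\|f-f_{w_n}\|\le\varepsilon$. Then*

$$n\ge\varepsilon^{-\frac1s\left(1+\frac{\kappa(K)-1}{d+1}\right)}(K\lambda)^{-C}.$$

The proof is in Appendix A.5. The inputs may even be chosen by a teacher who knows $f$.

**Corollary 3.** *On the full class, in the setting of Theorem 4, learning from $\varepsilon^{-1/s}\lambda^{O(1)}$ samples requires overlap $\Omega((\lambda/\log\lambda)^{d-1})$. Overlap of this order suffices.*

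*Proof.* We may assume $K\le\lambda^{d-1}$. Theorem 4 gives $\kappa(K)-1=O(\log\lambda/\lambda)$, and Proposition 1(c) gives the bound on $K$. The converse follows from Propositions 1(c) and 2. ∎

A multi-scaling wavelet network of this accuracy uses about $\lambda^{d-1}$ dilation vectors at its finest level. Corollary 3 shows that so many active units are unavoidable, up to powers of $\log\lambda$.

# Chapter 4. Connection to Existing Methods

## 4.1 CMAC and sparse grids

The network of Theorem 3 is a CMAC [1] whose $K$ layers have different aspect ratios. It passes from a full grid at $K=1$ to a sparse grid [4] as $K$ grows. Its error estimate is the standard one for hyperbolic crosses [8]. Enlarging tables to reduce the number consulted is also an old device in range searching [2]. What is new here is the optimality of the resulting exponents, under the hypotheses of Corollaries 1 and 2.

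## 4.2 Range queries

A function with a bounded mixed derivative is built from integrals over boxes. Evaluating it therefore resembles answering a range query.

For planar range counting, Pătraşcu [16, 17] proved that near-linear storage forces logarithmically many probes, up to a doubly logarithmic factor. Theorem 1(b) is the analogue for approximation.

Our proof borrows two ideas from this literature. One is the view of memory access as communication [14]. The other is running many queries together, so that their addresses can be described as a set [17, 18]. We combine these with a direct entropy argument. It tolerates errors in the $L^2$ sense and gives the exact exponent for every $d$ and $K$.

Chazelle [5] proved a trade-off with the power $d-1$ of Corollary 3, in a model that forbids subtraction. Larsen [13] treated dynamic structures with subtraction and bounded coefficients, by means of discrepancy. Theorems 2 and 4 allow signed real units and weights, and approximate answers.

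## 4.3 Sparsely activated networks

Boix-Adserà and Rigollet [3] separate mixtures of experts according to the number of active experts. Their separation is governed by the number of possible active sets.

A count of this kind, with $N^K$ active sets and $\varepsilon^{-d/s}$ regions to be distinguished, suggests the exponent $d/(sK)$. That exponent shows no cost of locality once $K\ge d$. Corollary 2 shows that the true exponent is larger for every $K\ge2$, and that a polynomial cost remains for every fixed $K$.

# Chapter 5. Conclusions

## 5.1 Summary

The dilemma described in [21] follows from locality itself. For connected interactions, no architecture that consults a bounded number of small cells attains the global exponent. For chain interactions we have found the exact loss. Separate dilations in each variable, together with the LMS rule, attain the optimal exponent there.

## 5.2 Future directions

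For unrestricted machines on the full class with $d\ge3$, we have not found the exact exponent. It lies between $(1+(d-1)/K)/s$ and $\kappa(K)/s$. Proving the larger value for large $K$ appears to need lower bounds for static data structures beyond those now known; see [9, 11].

For linear networks with $s>1$, a factor $r^d$ in the overlap separates Theorems 2 and 3. Our constants depend on $d$, so the regime of fixed accuracy and growing dimension also remains open.

# Appendix A

## A.1 Test functions

For $j\in\mathbb N^d$, a *box of shape $j$* is a dyadic box with sides $2^{-j_i}$. Let $R_j(x)$ be the one containing $x$. For a large integer $L$, put

$$m=2^L,\qquad\eta=(L+1)^{-d-2},\qquad\mathcal J=\mathbb N^d\cap L\mathcal T,\qquad J=\#\mathcal J\le(L+1)^d.$$

Choose a smooth $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to 1 on $[\eta,1-\eta]$, whose derivatives up to order $r$ are bounded by $C\eta^{-r}$. For a box $R$ of shape $j\in\mathcal J$ with translation index $k$, put

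$$\psi_R(x)=\prod_{i:\,j_i>0}\psi(2^{j_i}x_i-k_i).$$

For each $j$, we have $\psi_{R_j(x)}(x)=1$ outside a set of measure $2d\eta$.

Given signs $\sigma_R=\pm1$, let $f_{j,\sigma}=\sum_R\sigma_R\psi_R$, summed over the $m$ boxes of shape $j$. This function is bounded by 1 and depends only on the variables in $\operatorname{supp}j$. Its mixed difference in the variables of $S'$ is at most

$$C\eta^{-rd}\prod_{i\in S'}\min\{1,(2^{j_i}|h_i|)^r\}\le C\eta^{-rd}2^{sL}\prod_{i\in S'}|h_i|^s.$$

Put $\gamma=c\eta^{rd}(L+1)^{-d}2^{-sL}$. Then $F$ contains each $\gamma f_{j,\sigma}$, and also $\gamma\sum_{j\in\mathcal J}f_{j,\sigma}$.

From now on, $L$ is the largest integer with $\varepsilon\le\eta\gamma$. Thus

$$\varepsilon^{-1/s}\lambda^{-C}\le m\le\varepsilon^{-1/s}.\tag{A.1}$$

We divide outputs, or linear weights, by $\gamma$. Each $f_{j,\sigma}$, and their sum over $j$, is then approximated within $\eta$. The signs will always be independent and uniform.

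## A.2 Proof of Theorem 1

Let $1\le u<L$ be an integer, and put $\ell=L-u$ and $p=2^\ell$. Set $b=1$ for a linear network. We prove that whenever the size is at most $N$, with $N\ge p$,

$$K\log(3N/p)\ge(d-1)L-C\,\frac Lu\,\log(KbL).\tag{A.2}$$

We may assume $N\le2^{dL}$, since otherwise (A.2) is immediate. Below, $H$ denotes entropy and $I$ mutual information. We first treat machines.

**Step 1: reduction to $N$ addresses.** For each $\sigma$, fix a state approximating $\sum_jf_{j,\sigma}$. Send the addresses independently and uniformly into $N$ buckets. Put $T=(d+1)L+1$. For a given state, the probability that some bucket receives at least $T$ non-blank cells is at most $N/T!\le1/L$. Fix an assignment for which this happens for at most a fraction $1/L$ of the $\sigma$.

Make each bucket a new cell of $b'=2bT$ bits. It lists the addresses and contents of its non-blank cells, truncated if necessary. Unless truncation occurs, one read of the new machine simulates one read of the old.

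Round the output to the nearest integer. For a uniform input $x$, independent of $\sigma$, the rounded output equals

$$\sum_{j\in\mathcal J}\sigma_{R_j(x)}\tag{A.3}$$

except with probability at most $2d\eta J+4\eta^2+1/L\le2/L$.

**Step 2: a joint transcript.** Draw independent uniform inputs $X=(X_1,\dots,X_p)$, independent of $\sigma$, and run the $p$ predictions together. In each of the $K$ rounds, record the unordered set of addresses requested and the contents of those cells. Call the whole record $Z$.

The event $Z=z$ is the intersection of two conditions. The first says that the memory has the listed contents, and concerns only $\sigma$. The second says that the inputs, when supplied with those contents, request the listed sets. It concerns only $X$. Hence

$$X\text{ and }\sigma\text{ are independent given }Z.\tag{A.4}$$

There are at most $(3N/p)^p$ sets of at most $p$ addresses. Given $\sigma$, the address sets determine $Z$. Given $X$, the contents determine $Z$. Therefore

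$$H(Z\mid\sigma)\le Kp\log(3N/p),\qquad H(Z\mid X)\le Kpb'.\tag{A.5}$$

**Step 3: three entropy estimates.** For any shape $j$, put $G(j)=H(R_j(X_1)\mid Z)$. With $D=C\log(KbL)$, we claim

$$G(L,\dots,L)\ge dL-K\log(3N/p),\tag{A.6}$$

$$G(j)\ge\ell-1\quad\text{if }|j|_1=\ell,\tag{A.7}$$

$$G(j)\le\ell+D\quad\text{if }j\in\mathcal J.\tag{A.8}$$

For (A.6), independence and symmetry of the inputs give

$$p\,I(X_1;Z)\le I(X;Z)\le I(X;Z\mid\sigma)\le H(Z\mid\sigma).$$

Now apply (A.5).

For (A.7), condition further on $\sigma$ and on the unordered set of inputs. These determine $Z$ and leave $X_1$ uniform among the $p$ points. Let $\nu$ be the number of inputs in $R_j(X_1)$. Since $\mathbb E\nu\le2$, Jensen's inequality gives

$$G(j)\ge\mathbb E\log(p/\nu)\ge\ell-1.$$

For (A.8), let $\tau$ denote the signs of all shapes other than $j$. The signs of shape $j$ are independent of each other and of $(\tau,X)$. By (A.5),

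$$\sum_{R\text{ of shape }j}I(\sigma_R;Z,\tau)\le H(Z\mid\tau,X)\le Kpb'.$$

Given $(Z,\tau)$, call $R$ *known* if one value of $\sigma_R$ has conditional probability at least $3/4$. Such a sign has entropy below $5/6$. The expected number of known boxes is therefore at most $6Kpb'$.

The output at $X_1$ is a function of $(X_1,Z)$. Subtracting the other signs in (A.3) gives a guess of $\sigma_{R_j(X_1)}$ from $(X_1,Z,\tau)$. This guess is wrong with probability at most $2/L$.

By (A.4), learning $X_1$ does not change the conditional law of the signs. So the guess is wrong with conditional probability at least $1/4$ whenever $R_j(X_1)$ is not known. That event therefore has probability at most $8/L$.

Describe $R_j(X_1)$ by saying whether it is known, and then which box it is. Using (A.4) again,

$$G(j)=H(R_j(X_1)\mid Z,\tau)\le1+\log(1+6Kpb')+(8/L)L.$$

This proves (A.8).

**Step 4: passing from one variable to the next.** By connectedness, we can number the variables so that each $i\ge2$ shares a set of $\mathcal A$ with some $i'<i$. We reveal the first $L$ binary digits of each coordinate of $X_1$ in that order. All entropies are conditional on $Z$.

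By (A.8), the first coordinate costs at most $\ell+D$ bits. For $i\ge2$ and an integer $0\le t\le\ell$, consider the shapes

$$j'=t\,\mathbf e_i+(\ell-t)\,\mathbf e_{i'},\qquad j=j'+u\,\mathbf e_i\in\mathcal J.$$

By (A.7) and (A.8),

$$H\big(R_j(X_1)\mid R_{j'}(X_1),Z\big)=G(j)-G(j')\le D+1.$$

So once the digits of coordinate $i'$ and at least $t$ digits of coordinate $i$ are revealed, the digits up to $t+u$ cost at most $D+1$ further bits. Use $t=\min(qu,\ell)$ for $0\le q<\lceil L/u\rceil$. The chain rule gives

$$G(L,\dots,L)\le\ell+D+(d-1)\lceil L/u\rceil(D+1).$$

Together with (A.6), this proves (A.2).

**Step 5: linear networks with real weights.** Let $Z$ be the set of units active at one or more of the $p$ inputs. It is a union of $K$ sets of size at most $p$, so $H(Z)\le Kp\log(3N/p)$. Estimates (A.6) and (A.7) follow as before.

For (A.8), fix $j\in\mathcal J$, and let $g_R$ be the orthogonal projection of $\psi_R$ on the span of the units. Averaging the approximation error of $f_{j,\sigma}$ over the signs gives

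$$\sum_R\|\psi_R-g_R\|^2\le\eta^2.$$

Hence, outside a set of measure $2d\eta+4\eta^2\le1/L$, the vector $(g_R(x))_R\in\mathbb R^m$ is within $1/2$ of the coordinate vector indexed by $R_j(x)$.

When all units active at $x$ belong to $Z$, this vector lies in a subspace determined by $Z$, of dimension at most $Kp$. The squared lengths of the projections of the coordinate vectors on a subspace sum to its dimension. So at most $4Kp/3$ coordinate vectors are within $1/2$ of it. Thus $G(j)\le2+\log(2Kp)$, and Step 4 applies unchanged.

**Step 6: choice of $u$.** Apply (A.2) with $\max(N,p)$ in place of $N$.

For (a), we have $\log(KbL)=o(L)$. Take $u=\lceil\sqrt{L\log(KbL)}\,\rceil$. Then

$$\log\max(N,p)\ge L\Big(1+\frac{d-1}K\Big)-o(L).$$

The right side exceeds $\log p$, so the bound holds for $N$. Now use (A.1).

For (b), we may assume $K\le L$. Take $u=\lceil C'\log L\rceil$, with $C'$ so large that the right side of (A.2) is at least $L/2$. By (A.1), the left side is $O(K\log L)$. ∎

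## A.3 A covering lemma

**Lemma 1.** *Consider a network with overlap $K$. Suppose that at most $N'$ units have boxes assigned to them, each unit receiving at most $M$ boxes of each shape in $\mathcal J$. Suppose that for each $j\in\mathcal J$, and all $x$ outside a set of measure $1/(2J)$, the box $R_j(x)$ is assigned to a unit active at $x$. Then*

$$N'(JM)^d\ge2^{-d-1}m^{\kappa(K)}.$$

*Proof.* On a set of measure at least $1/2$, the hypothesis holds for all $j$ at once. Fix $x$ in this set. For each $j$, choose an active unit to which $R_j(x)$ is assigned. This divides $\mathcal J$ into at most $K$ groups. Let $a^k$ be the coordinatewise maximum of group $k$.

For every $t\in\mathcal T$, the vector $\lfloor Lt\rfloor$ is dominated by a member of $\mathcal J$. So the vectors $(a^k+\mathbf1)/L$ dominate $\mathcal T$. By (2.1), some $a=a^k$ has $|a|_1\ge\kappa(K)L-d$.

This $a$ is the maximum of $d$ shapes of its group, with repetitions allowed. Hence $R_a(x)$ is an intersection of $d$ boxes assigned to a single unit, and its volume is at most $2^dm^{-\kappa(K)}$. There are at most $N'(JM)^d$ such intersections, and they cover measure at least $1/2$. ∎

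## A.4 Proof of Theorem 2

Fix $j\in\mathcal J$. Let $w(\sigma)$ be the weights approximating $f_{j,\sigma}$, and put

$$c_{i,R}=\mathbb E[\sigma_Rw_i(\sigma)].$$

The signs are orthonormal random variables. Bessel's inequality, applied to the weights and to the approximation error, gives

$$\sum_{i,R}c_{i,R}^2\le\sum_i\mathbb Ew_i^2\le B,\qquad\sum_R\Big\|\psi_R-\sum_ic_{i,R}\phi_i\Big\|^2\le\eta^2.\tag{A.9}$$

Restrict the term indexed by $R$ to the box $R$. We see that

$$g(x)=\sum_ic_{i,R_j(x)}\phi_i(x)$$

is within $\eta$ of $\sum_R\psi_R$.

Put $\theta=\eta^2/(KB)$. We delete two kinds of terms from $g$.

First, delete all terms of units with $\mathbb P(w_i\ne0)<\theta$. For such a unit, Cauchy–Schwarz gives $c_{i,R}^2\le\theta\,\mathbb Ew_i^2$ for every $R$. Since the overlap is $K$, the deleted function has squared norm at most $K\theta B=\eta^2$.

Second, delete the remaining pairs $(i,R)$ with $\int_R\phi_i^2<\theta$. The deleted function has squared norm at most $K\theta\sum c_{i,R}^2\le\eta^2$.

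What remains is within $3\eta$ of $\sum_R\psi_R$. It is therefore nonzero outside a set of measure $2d\eta+9\eta^2\le1/(2J)$.

Assign $R$ to $i$ whenever the pair $(i,R)$ remains. Since $\|\phi_i\|=1$, a unit receives at most $1/\theta$ boxes of this shape. Since $\sum_i\mathbb P(w_i\ne0)\le N$, at most $N/\theta$ units receive any.

Do this for every $j$. Lemma 1, with $M=1/\theta$ and $N'=JN/\theta$, gives

$$N\ge2^{-d-1}(\theta/J)^{d+1}m^{\kappa(K)}.$$

The theorem follows from (A.1). ∎

## A.5 Proof of Theorem 4

Fix $j\in\mathcal J$, and define $c_{i,R}$ as above from the weights produced by LMS. By (3.2), the estimates (A.9) hold with $n$ in place of $B$. The units now satisfy $|\phi_i(x)|\le1$.

Call a unit *wide* if it is active on a set of measure greater than $K/(\eta m)$. The measures of these sets sum to at most $K$, so there are at most $\eta m$ wide units.

Regard $c_i=(c_{i,R})_R$ as a vector in $\mathbb R^m$. Let $\Pi$ be the orthogonal projection onto the subspace orthogonal to the vectors $c_i$ of all wide units. Put $\tilde c_i=\Pi c_i$. Then $\tilde c_i=0$ for wide units. Since $\Pi$ is a contraction,

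$$\sum_{i,R}\tilde c_{i,R}^2\le n,\qquad\sum_R\Big\|\sum_{R'}\Pi_{RR'}\psi_{R'}-\sum_i\tilde c_{i,R}\phi_i\Big\|^2\le\eta^2.$$

On the box $R$, the sum over $R'$ equals $\Pi_{RR}\psi_R$. Also $\sum_R(1-\Pi_{RR})\le\eta m$, so $\Pi_{RR}\ge1/2$ for all but $2\eta m$ boxes. Hence, outside a set of measure $(2d+2)\eta+16\eta^2$,

$$\sum_i\tilde c_{i,R_j(x)}\phi_i(x)\ge\tfrac14.$$

At each such $x$, some active unit has $|\tilde c_{i,R_j(x)}|\ge1/(4K)$.

Assign $R$ to $i$ when $|\tilde c_{i,R}|\ge1/(4K)$. There are at most $16K^2n$ assigned pairs, and none involves a wide unit. Put

$$M=\frac{16K^3n}{\eta^2m},$$

and cancel the assignments of every unit that has more than $M$ boxes. These units are active on a set of measure at most

$$\frac{16K^2n}{M}\cdot\frac K{\eta m}=\eta.$$

The whole exceptional set thus has measure at most $1/(2J)$ for large $L$.

Do this for every $j$, and apply Lemma 1 with $N'=16K^2nJ$. We obtain

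$$n\,(n/m)^d\ge m^{\kappa(K)}(KL)^{-C}.$$

Taking the $(d+1)$-th root and using (A.1) proves the theorem. ∎
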